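# Loss and Return of Exact Recovery in Group-Sparse Smoothing as the Spline Dimension Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-sparse spline methods are known to identify time-varying effects that exceed the penalty level, a requirement that tightens as the spline dimension $q$ grows. We determine how exact recovery by the TV-Select estimator depends on $q$ and show that the dependence is not monotone. Let $a$ and $A$ bound the signal-to-noise ratios of the varying effects from below and above. For $p$ autoregressive covariates and orthogonal effect shapes, uniform exact recovery holds if and only if, up to constants,
$$a\gtrsim \sqrt{q\log p}+\min(q,\,A^2/q).$$
The converse covers all values of both tuning parameters simultaneously. Adding basis functions that carry no signal can therefore destroy exact recovery and later restore it. In the second recovery window every effect lies below the penalty level. The estimator then behaves as a nonnegative elastic net whose Gram matrix is the entrywise square of the covariate correlation matrix, and a condition on that square replaces irrepresentability. We obtain a sharp recovery criterion in this regime. For autoregressive covariates and independent Gaussian errors, it matches the information-theoretic limit, including the constant. The results on TV-Select allow irregular visits and within-subject dependence.

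## 1 Introduction

Varying-coefficient models describe longitudinal associations that change over time (Hastie and Tibshirani, 1993). A common selection strategy expands each coefficient in splines and applies the group penalty of Yuan and Lin (2006). Wei, Huang and Li (2011) studied this strategy in high dimensions. Lu, Zhang, Wang and Ran (2026) proposed TV-Select, which leaves the constant effects unpenalized and applies a group penalty and a roughness penalty to the centered deviations.

The spline dimension $q$ affects selection as well as approximation. The recovery theorem of Lu et al. requires each deviation to exceed a penalty of order at least $\sqrt{(q+\log p)/n}$, where $n$ is the number of observations. In their weak-signal experiment, the recovery frequency falls from 0.625 to 0.290 as the raw dimension rises from 8 to 12. Both findings suggest that, once the basis represents the effects, enlarging it can only harm selection. We ask whether this is true.

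For correlated designs, Bach (2008) identified the irrepresentable condition for the group Lasso, and Obozinski, Wainwright and Jordan (2011) obtained sample-size thresholds. Lounici et al. (2011) allowed growing groups and proved recovery for block norms of order $\sqrt{(q+\log p)/n}$. These guarantees concern signals at or above the penalty level.

Weaker signals have been treated in sequence models, where the group Lasso thresholds independent chi-squared statistics. Kolar, Lafferty and Wasserman (2011) analyzed that rule. Butucea and Stepanova (2017) and Butucea et al. (2023) established selection boundaries in related models. For large groups, the boundary for the squared block norm has order $\sqrt{q\log p}/n$. The blocks do not interact in these models.

The closest precedents for our reduction come from signal processing. Steffens, Pesavento and Pfetsch (2018) rewrote the multivariate group Lasso as a problem in the block norms. Pal and Vaidyanathan (2015) proposed a different estimator, a nonnegative Lasso fitted to a covariance matrix, whose Gram matrix is an entrywise square. We show that the unmodified TV-Select criterion reduces to a problem of this form when the basis is large.

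We prove two separate sufficient conditions for recovery, a converse for the range of $q$ between them, and a sharp criterion in the second range. For correlated designs and nearly orthogonal effects of comparable size, the required squared norm falls from order $q/n$ to order $\sqrt{q\log p}/n$. To our knowledge, neither this guarantee nor the return of recovery has been established for the group Lasso.

Section 2 defines the model and estimator. Section 3 states the assumptions and results, and Section 4 concludes. Proofs follow the references.

## 2 Methodology

### 2.1 Longitudinal Model

Each of $N$ subjects has baseline covariates $x_i\in\mathbb R^p$ and $m$ visits, so $n=Nm$. The responses are
$$y_{ij}=\beta_0+\sum_{k=1}^p x_{ik}\{\mu_k+g_k(t_{ij})\}+\varepsilon_{ij},\qquad \int_0^1 g_k(t)\,dt=0. \tag{1}$$
The constants $\beta_0$ and $\mu$ are unrestricted, and the errors have variance $\sigma^2$. The target is the varying set $S=\{k:g_k\not\equiv0\}$.

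Let $\mathbf C(t)\in\mathbb R^q$ be a centered spline basis that is orthonormal in $L_2[0,1]$. Thus $q$ is the effective dimension of Lu et al. We assume $g_k=\mathbf C^\top\theta_k^0$. Refining the knots then adds only directions in which every true coefficient is zero.

### 2.2 Penalized Selection Estimator

Let $Z_k$ have rows $x_{ik}\mathbf C(t_{ij})^\top$, and let $\bar X$ contain the intercept and the stacked covariates. For $\lambda_1>0$, $\lambda_2\ge0$ and a roughness matrix $\Omega\succeq0$, TV-Select minimizes
$$\frac1{2n}\Big\|y-\bar X\gamma-\sum_k Z_k\theta_k\Big\|^2+\sum_k\{\lambda_1\|\theta_k\|+\lambda_2\theta_k^\top\Omega\theta_k\}. \tag{2}$$
Let $P_X$ project onto the columns of $\bar X$, and put $M_X=I-P_X$. Define
$$\vartheta_k=\frac{\sqrt n}{\sigma}\theta_k,\qquad \lambda=\frac{\sqrt n}{\sigma}\lambda_1,\qquad G_{kl}=\frac{Z_k^\top M_XZ_l}{n},\qquad z_k=\frac{Z_k^\top M_Xy}{\sigma\sqrt n}.$$
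Profiling out $\gamma$ and rescaling gives the criterion
$$\frac12\sum_{k,l}\vartheta_k^\top G_{kl}\vartheta_l-\sum_k z_k^\top\vartheta_k+\sum_k\{\lambda\|\vartheta_k\|+\lambda_2\vartheta_k^\top\Omega\vartheta_k\}. \tag{3}$$
The score of block $k$ is $v_k(\vartheta)=z_k-\sum_lG_{kl}\vartheta_l$. We write $\hat\vartheta^J$ for the minimizer with all blocks outside $J$ set to zero.

TV-Select *recovers* $S$ if (3) has a unique minimizer and its support is $S$. It *fails* if no minimizer has support $S$.

### 2.3 Signal Strength and the Hadamard Square

The strength of effect $k$ is
$$\kappa_k=\|\vartheta_k^0\|^2=n\|g_k\|_{L_2}^2/\sigma^2.$$
For a fixed integer $s$, let $\mathcal F(a,A,R)$ contain the signals with $1\le|S|\le s$ and
$$a\le\kappa_j\le A,\qquad |\langle\vartheta_j^0,\vartheta_l^0\rangle|\le R\qquad(j,l\in S,\ j\ne l).$$
Here $0\le R\le A$. The choice $R=0$ gives orthogonal shapes, and $R=A$ leaves the shapes unrestricted.

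Let $\Sigma$ be the covariate correlation matrix and $\Phi=\Sigma\circ\Sigma$ its Hadamard square, so $\Phi_{kl}=\Sigma_{kl}^2$. Put
$$w=\Phi_{SS}^{-1}\mathbf 1,\qquad H_k=\Phi_{kS}w.$$
For a fixed $\eta\in(0,1)$, we consider two design conditions:
$$\max_{k\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sk}\|_1\le1-\eta, \tag{I}$$
$$\max_{k\notin S}H_k\le1-\eta. \tag{H}$$
Condition (I) is the population form, at $\lambda_2=0$, of the irrepresentability assumption of Lu et al. Condition (H) is its counterpart for weak signals.

## 3 Asymptotic Properties

Write $L=\log p$. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. Constants $c,C>0$ may change between occurrences. They depend only on $m$, $s$, $\eta$, the constant $K$ below and, when it appears, the autocorrelation $\rho$.

### 3.1 Assumptions

**Assumption 1 (Covariates, visits and errors).** Subjects are independent and identically distributed, and $m$ is fixed. The covariates are $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$. They are independent of the visit times and errors. The visit times are independent and uniform on $[0,1]$. Given the times, each error has mean zero and variance $\sigma^2$, and $\|u^\top\varepsilon_i\|_{\psi_2}\le K\sigma\|u\|$ for all $u\in\mathbb R^m$.

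**Assumption 2 (Basis and roughness).** We have $\sup_t\|\mathbf C(t)\|^2\le Kq$, $\|\Omega\|_{\rm op}\le1$ and $\operatorname{tr}\Omega\ge q/K$.

**Assumption 3 (Growth).** We have $\log n\le KL$, $L=o(q)$, $q\le p$, $pqL^4=o(n)$ and $A\le n^2$.

**Remark 1 (Scope of the conditions).** Within-subject correlation is unrestricted and may depend on the visit times. Assumption 2 holds for equally spaced B-splines of fixed degree, with the second-difference penalty scaled to unit norm. Indeed, the nonzero eigenvalues of the centered B-spline Gram matrix have order $1/q$. The difference penalty annihilates constants, has norm at most 16, and has trace of order $q$. Remark 2 in the appendix covers $p\ge N$.

Assumptions 1–3 apply throughout.

### 3.2 Main Results

Define
$$T_k=\|z_k\|^2-q,\qquad \nu=\lambda^2-q,\qquad \tau=2\lambda_2\operatorname{tr}(\Omega)/q.$$
Let $\hat b^J$ minimize the nonnegative elastic-net criterion
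$$\frac12b^\top(\Phi+\tau I)b-\sum_k(T_k-\nu)b_k \tag{4}$$
over $b\in[0,\infty)^p$ supported in $J$.

**Theorem 1 (Reduction below the penalty level).** *Let the signal belong to $\mathcal F(a,A,R)$ with $\sqrt{qL}\le A\le q$, and put $\delta=\sqrt q+A^2/q$. With high probability, simultaneously for all $|J|\le s$, $\nu\ge0$ and $\lambda_2\in[0,1]$,*
$$\max_{j\in J}\big|2\sqrt q\,\|\hat\vartheta_j^J\|-\hat b_j^J\big|\le C\delta, \tag{5}$$
$$\max_{k\le p}\big|\|v_k(\hat\vartheta^J)\|^2-q-T_k+(\Phi\hat b^J)_k\big|\le C\delta. \tag{6}$$

The square arises because a weak block is fitted mainly in the direction of its noise score. Block $j$ acts on block $k$ through the covariate correlation $\Sigma_{kj}$, and the two noise scores have the same correlation. To this order, the roughness matrix enters only through its trace.

**Theorem 2 (Two recovery windows).** *There are constants $c,C,c_1,c_2$ such that, for signals in $\mathcal F(a,A,R)$ and $0\le\lambda_2\le ca/A$, TV-Select recovers $S$ with high probability in each of the following cases.*

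*(a) Condition (I) holds, $a\ge Cq$, and $\lambda^2=c_1a$.*

*(b) Condition (H) holds, $a\ge C(\sqrt{qL}+A^2/q+R)$, and $\lambda^2=q+c_2a$.*

Part (a) is the known regime, essentially Theorem 2 of Lu et al. Part (b) forces $A\le q/C$, so even the strongest effect is smaller than the penalty. It also places a lower bound on $q$ that is unrelated to approximation error. The next theorem shows that this lower bound is needed.

**Theorem 3 (Failure for every tuning pair).** *Let $\Sigma_{kl}=\rho^{|k-l|}$ with $0<|\rho|<1$ fixed. Take $S=\{2,3,4,p\}$ and*
$$\kappa_2=\kappa_4=A,\qquad \kappa_3=\kappa_p=a\le A,\qquad \langle\vartheta_2^0,\vartheta_4^0\rangle=-R\in[-A/2,0],$$
*with all other pairs of shapes orthogonal. There is a constant $c$ such that, if*
$$a\le(2-\eta)\sqrt{qL}\qquad\text{or}\qquad a\le c\min\{q,\ A^2/q+R\},$$
*then, with high probability, TV-Select fails simultaneously for all $\lambda_1>0$ and $\lambda_2\ge0$.*

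The second alternative is caused by the two strong effects. Their fitted directions contain some signal and are less correlated than their noise scores. This pushes the score of the covariate between them below the scores of unrelated inactive covariates. A roughness penalty large enough to compensate would admit covariate 1 or 5.

**Corollary 1 (Dependence on the spline dimension).** *Let $\Sigma$ be as in Theorem 3, let $s\ge4$, and put*
$$a_*(q)=\sqrt{qL}+\min\{q,\ A^2/q+R\}.$$
*If $a\ge Ca_*(q)$, one tuning pair recovers $S$ with high probability, uniformly over $\mathcal F(a,A,R)$. If $a\le ca_*(q)$, all tuning pairs fail with high probability on some member of this class. For the signal of Theorem 3 with $R=0$, the following outcomes hold with high probability.*

| Spline dimension | Outcome |
|---|---|
| $q\le ca$ | Recovery |
| $Ca\le q\le cA^2/a$ | Failure for every $(\lambda_1,\lambda_2)$ |
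| $CA^2/a\le q\le ca^2/L$ | Recovery |
| $q\ge a^2/L$ | Failure for every $(\lambda_1,\lambda_2)$ |

All four ranges occur when $a\ll A\ll a^{3/2}/\sqrt L$. For example, take $p\asymp n^{1/2}$, $a=n^{1/10}$ and $A=a^{5/4}$. Keep the data fixed and refine the knots, with $q\asymp a^x$. Recovery holds for $0<x<1$, fails for $1<x<3/2$, returns for $3/2<x<2$, and fails for $2<x<5$.

The corollary also shows when the existing theory is sharp. If the shapes are unrestricted and $A/a\to\infty$, there is no second window, and $a\gtrsim q$ is necessary.

**Theorem 4 (Sharp criterion in the second window).** *Let $\Sigma$ be any matrix allowed by Assumption 1. Let the signal belong to $\mathcal F(a,A,R)$, where $A\ge\sqrt{qL}$ and*
$$A^2/q+R+\lambda_2A=o(\sqrt{qL}).$$

*(a) Suppose that (H) holds and $\kappa_j\ge(2w_j+\eta)\sqrt{qL}$ for every $j\in S$. For a sufficiently small constant $\eta'>0$, the choice $\lambda^2=q+(2+\eta')\sqrt{qL}$ recovers $S$ with high probability.*

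*(b) Suppose that $H_k\ge1+\eta$ for some $k\notin S$, or that $\kappa_j\le(2w_j-\eta)\sqrt{qL}$ for some $j\in S$. Then, with high probability, TV-Select fails for every $\lambda_1>0$.*

Apart from boundary cases, Theorem 4 gives a necessary and sufficient condition. Both its design requirement and its signal thresholds depend on $\Sigma$ only through $\Sigma\circ\Sigma$.

**Corollary 2 (Optimality of the constant).** *In Theorem 4, let $\Sigma$ be autoregressive and $A\ge2\sqrt{qL}$. If $a\ge(2+\eta)\sqrt{qL}$, TV-Select recovers $S$ with high probability, uniformly over $\mathcal F(a,A,R)$. If $a\le(2-\eta)\sqrt{qL}$ and the errors are independent Gaussian given the times, the worst-case recovery probability of every procedure over this class tends to zero.*

The lower bound is the familiar sequence-model bound. The new assertion is that (2) attains it under correlated covariates, with no loss in the constant.

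Condition (H) can be weaker than (I). If $w\ge0$, the matrix $\Sigma_{SS}\operatorname{diag}(w)\Sigma_{SS}$ is positive semidefinite with unit diagonal. Its quadratic form at $\Sigma_{SS}^{-1}\Sigma_{Sk}$ equals $H_k$, so $H_k\le\|\Sigma_{SS}^{-1}\Sigma_{Sk}\|_1^2$. For some designs, the group Lasso has only the second window.

**Proposition 1 (Recovery without irrepresentability).** *Let all correlations be zero except $\Sigma_{12}=0.5$ and $\Sigma_{13}=-\Sigma_{23}=0.45$. Take $S=\{1,2,4\}$, with orthogonal shapes of strengths $A,A,a$. Then $\max_{k\notin S}H_k=0.324$, so Theorem 2(b) applies. If $a+q=o(A)$, however, then with high probability TV-Select with $\lambda_2=0$ fails for every $\lambda_1$.*

## 4 Conclusion

TV-Select can recover the varying set in two distinct ways. With a small basis, the fitted blocks follow the true shapes, and irrepresentability controls false selections. With a large basis, they follow the noise, and selection is governed by the squared correlations. Between these regimes, a weak effect can be excluded whatever the tuning.

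The edges of the intermediate gap are determined only up to constants, and the gap is proved for autoregressive designs. The analysis assumes a bounded number of varying effects and no approximation error. It is asymptotic and does not place the small bases used by Lu et al. in the second window. The penalty used there exceeds $\sigma\sqrt{q/n}$ by a small relative amount, so a coarse tuning grid may miss it. Data-driven tuning in that window remains open.

## Proofs

### Notation and optimality conditions

Unmarked norms are Euclidean or operator norms. For vectors and matrices, $O(\cdot)$ refers to the norm. At a minimizer $\hat\vartheta$, write $v_k=v_k(\hat\vartheta)$. A zero block satisfies $\|v_k\|\le\lambda$. A nonzero block satisfies
$$v_k=\lambda u_k+\psi_k,\qquad u_k=\hat\vartheta_k/\|\hat\vartheta_k\|,\qquad \psi_k=2\lambda_2\Omega\hat\vartheta_k. \tag{7}$$
Since $u_k^\top\psi_k\ge0$, a nonzero block has $\|v_k\|\ge u_k^\top v_k\ge\lambda$.

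All minimizers have the same fitted values and hence the same scores. TV-Select therefore recovers $S$ if $G_{SS}\succ0$, every block of $\hat\vartheta^S$ in $S$ is nonzero, and $\|v_k(\hat\vartheta^S)\|<\lambda$ outside $S$. This is the primal–dual witness argument of Wainwright (2009).

If $f$ is $c$-strongly convex with minimizer $\hat x$, then
$$\|x-\hat x\|\le c^{-1}\operatorname{dist}\{0,\partial f(x)\}. \tag{8}$$
This applies to (4), because $\Phi-I/K=\Sigma\circ(\Sigma-I/K)\succeq0$ by the Schur product theorem. The same fact gives $\|w\|\le K\sqrt s$.

We use three standard probability bounds.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le b$. If $\|\sum EY_iY_i^\top\|$ and $\|\sum EY_i^\top Y_i\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}.$$
- **Gaussian quadratic forms** (Laurent and Massart, 2000, Lemma 1). For standard Gaussian $\xi$ and $Q\succeq0$, with probability at least $1-2e^{-u}$,
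$$|\xi^\top Q\xi-\operatorname{tr}Q|\le2\|Q\|_F\sqrt u+2\|Q\|u.$$
- **Moderate deviations** (Cramér's theorem). If $u\to\infty$ and $u=o(q)$, then $\log\Pr(\chi_q^2\ge q+2\sqrt{qu})=-(1+o(1))u$.

### Auxiliary Lemmas

Define
$$\zeta_i=\frac1{\sigma\sqrt n}\sum_j\mathbf C(t_{ij})\varepsilon_{ij},\qquad h_k=\sum_ix_{ik}\zeta_i,\qquad B=\sum_i\zeta_i\zeta_i^\top.$$
Given the times and errors, $(h_1,\dots,h_p)$ is exactly $N(0,\Sigma\otimes B)$.

**Lemma 1 (Design and noise).** *With high probability, $\|B-I\|_F\le m$ and*
$$\max_{k,l}\|G_{kl}-\Sigma_{kl}I\|\le q^{-1/2},\qquad \max_k\Big\|z_k-h_k-\sum_{j\in S}G_{kj}\vartheta_j^0\Big\|\le1.$$
*The bound for $G_{kl}$ also holds for $Z_k^\top Z_l/n$.*

*Proof.* With high probability, $\max x_{ik}^2\le CL$ and all sample second moments of the covariates are within $C\sqrt{L/N}$ of their means. Condition on such covariates. Matrix Bernstein over the visit times, with $b\le CLq/n$ and $v\le CL^2q/n$, gives
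$$\max_{k,l}\|Z_k^\top Z_l/n-\Sigma_{kl}I\|\le C\sqrt{qL^3/n}=o(q^{-1/2}).$$
Let $\mathbf e_{ij}$ be the coordinate vectors of $\mathbb R^n$. The sum
$$P_XZ_k=\sum_{i,j}x_{ik}(P_X\mathbf e_{ij})\mathbf C(t_{ij})^\top$$
has independent centered terms, with $b\le C\sqrt{Lq}$ and $v\le CL\max(q,p+1)$. Hence $\max_k\|P_XZ_k\|^2\le CpL^3$ with high probability. Profiling thus changes each Gram block by $O(pL^3/n)=o(1/q)$.

The remainder in $z_k$ is $-(P_XZ_k)^\top\varepsilon/(\sigma\sqrt n)$. Given the covariates and times, its coordinates are sub-Gaussian with scale $C\sqrt{pL^3/n}$. A union bound makes its norm at most $C\sqrt{pqL^4/n}=o(1)$ for all $k$.

Finally,
$$EB-I=\frac1m\sum_{j\ne j'}E\{f_{jj'}(t,t')\mathbf C(t)\mathbf C(t')^\top\},$$
where $t,t'$ are independent uniform variables and $f_{jj'}$ is a conditional error correlation. Since $|f_{jj'}|\le1$, Bessel's inequality bounds the Frobenius norm of each expectation by one. Thus $\|EB-I\|_F\le m-1$. Also $E\|B-EB\|_F^2\le NE\|\zeta_1\|^4\le Cq^2/n\to0$. ∎

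We work on this event from now on. Then $G_{JJ}\succeq I/(2K)$ for all $|J|\le s$, so (8) applies to the restricted criteria. For every $\vartheta$ with at most $s$ nonzero blocks,
$$v_k(\vartheta)=h_k+\sum_j\Sigma_{kj}(\vartheta_j^0-\vartheta_j)+O\big(1+\|\vartheta-\vartheta^0\|/\sqrt q\big). \tag{9}$$

Let $Q\in\{I,\Omega\}$, let $e$ be a fixed unit vector, and let $1\le u\le q$. We have $|\operatorname{tr}Q(B-I)|\le m\sqrt q$. Polarization and the Gaussian bounds give, with conditional probability at least $1-Ce^{-u}$,
$$|h_k^\top Qh_l-\Sigma_{kl}\operatorname{tr}Q|\le C\sqrt{qu},\qquad |e^\top h_k|\le C\sqrt u. \tag{10}$$
Taking $u=3L$ covers all indices simultaneously. Taking $u=3\log L$ covers any prescribed set of $O(L)$ indices, on which the first bound is $o(\sqrt{qL})$.

**Lemma 2 (Smallest admissible penalty).** *With high probability, $\max_k\|h_k\|^2\le q+(2+o(1))\sqrt{qL}$. For fixed $C_0$, the following also holds with high probability. Every tuning pair that admits a minimizer with support $S$ and $\|\hat\vartheta-\vartheta^0\|\le C_0\sqrt q$ satisfies $\nu\ge(2-o(1))\sqrt{qL}$.*

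*Proof.* The first claim follows from the quadratic-form bound with $u=L+\log L$. Here $\operatorname{tr}B=q+O(\sqrt q)$, $\|B\|_F=\sqrt q+O(1)$ and $\|B\|=O(1)$.

Since $\sum_k\|\Sigma_{kS}\|^2\le K^2s$, at least $p/2$ inactive indices have $\|\Sigma_{kS}\|^2\le4K^2s/p$. For these indices, (9) and $q\le p$ give $v_k=h_k+O(1)$.

Among them there is a deterministic set $U$ with $|U|\ge p/(4L)$ and
$$\sum_{l\in U\setminus\{k\}}\Sigma_{kl}^2\le2K^2/L\qquad(k\in U).$$
To see this, retain each index independently with probability $1/L$ and delete those violating the inequality. By Markov's inequality, a retained index survives with probability at least one half.

Write $h_U=(\Sigma_{UU}^{1/2}\otimes I)h_U'$, where $h_k'=B^{1/2}\xi_k$ and the $\xi_k$ are independent standard Gaussian vectors. The vectors $h_k-h_k'$ and $h_k+h_k'$ are conditionally independent. The first has covariance at most $(2K^2/L)B$, because $(\sqrt x-1)^2\le(x-1)^2$. Bounding their inner product gives
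$$\max_{k\in U}\big|\|h_k\|^2-\|h_k'\|^2\big|=O_p(\sqrt q).$$
Moderate deviations give $\max_U\|\xi_k\|^2=q+(2+o_p(1))\sqrt{qL}$. The direction of the maximizing $\xi_k$ is uniform and independent of its length. Since $B-I$ has nuclear norm at most $m\sqrt q$, this vector satisfies $\xi_k^\top(B-I)\xi_k=O_p(\sqrt q)$. Therefore
$$\lambda^2\ge\max_{k\in U}\|v_k\|^2\ge q+(2-o_p(1))\sqrt{qL}.\qquad∎$$

### Proof of Theorem 1

Equation (9) at zero gives $z_k=h_k+\sum_j\Sigma_{kj}\vartheta_j^0+O(1)$. Since $A\ge\sqrt{qL}$, (10) implies
$$|z_k^\top z_l-q\Sigma_{kl}|\le CA,\qquad |z_k^\top\Omega z_k-\operatorname{tr}\Omega|\le CA \tag{11}$$
for all $k,l$ with high probability. The rest of the argument is deterministic.

If $\nu\ge\max_kT_k$, both minimizers are zero and the claims are exact. Otherwise $\nu\le CA$. Write $b=\hat b^J$. Comparing (4) at $b$ and at zero gives $\|b\|\le CA$. For $j\in J$, define
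$$\pi_j=\frac{b_j}{2q},\qquad \tilde v_k=z_k-\sum_{j\in J}\Sigma_{kj}\pi_jz_j,\qquad d_j=\tilde v_j-2\lambda_2\pi_j\Omega z_j,\qquad \tilde\vartheta_j=\pi_jd_j.$$
Then $\pi_j\le CA/q$ and $\|\tilde\vartheta_j-\pi_jz_j\|\le CA^2/q^{3/2}$. Lemma 1 gives
$$v_k(\tilde\vartheta)=\tilde v_k+O(\delta/\sqrt q),\qquad v_j(\tilde\vartheta)-2\lambda_2\Omega\tilde\vartheta_j=d_j+O(\delta/\sqrt q). \tag{12}$$
Expanding the squares and using (11),
$$\|\tilde v_k\|^2=q+T_k-(\Phi b)_k+O(A^2/q),$$
$$\|d_j\|^2=q+T_j-(\Phi b)_j-\tau b_j+O(A^2/q).$$
The optimality conditions for (4) state that $T_j-(\Phi b)_j-\tau b_j\le\nu$, with equality when $b_j>0$. Since $\lambda\ge\sqrt q$, the vector $d_j$ lies within $C\delta/\sqrt q$ of the subdifferential of $\lambda\|\cdot\|$ at $\tilde\vartheta_j$.

By (8) and (12), $\|\hat\vartheta^J-\tilde\vartheta\|\le C\delta/\sqrt q$. Now $2\sqrt q\|\tilde\vartheta_j\|=b_j\{1+O(A/q)\}$, which proves (5). Also $v_k(\hat\vartheta^J)=\tilde v_k+O(\delta/\sqrt q)$, with $\|\tilde v_k\|\le C\sqrt q$ and $\delta\le2q$. Squaring proves (6). ∎

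### Proof of Theorem 2

(a) Applying (8) at $\vartheta^0$ gives
$$\|\hat\vartheta^S-\vartheta^0\|\le C(\lambda+\sqrt q+\lambda_2\sqrt A).$$
Note that $\lambda_2\sqrt A\le c\sqrt a$. Choose $c_1$ small, and then take $c$ and the allowed ratio $q/a$ sufficiently small. The bound is then below $\sqrt a$, so all active blocks are nonzero.

For $k\notin S$, put $\alpha=\Sigma_{SS}^{-1}\Sigma_{Sk}$. At $\hat\vartheta^S$, equation (9) gives $v_k=\sum_{j\in S}\alpha_jv_j+O(\sqrt q+\sqrt{a/q})$. By (7) and (I),
$$\|v_k\|\le(1-\eta)\lambda+C(\lambda_2\sqrt A+\sqrt q+\sqrt{a/q})<\lambda.$$

(b) The hypotheses imply $\sqrt{qL}\le A\le q$. By (9) and (10), uniformly in $k$,
$$T_k=(\Phi\kappa)_k+\|h_k\|^2-q+O(R+\sqrt{AL}+\sqrt q). \tag{13}$$
Put $\delta_1=\sqrt{qL}+A^2/q+R+\lambda_2A$ and $c_2=1/(2K\sqrt s)$. Then $b^*=\kappa_S-\nu w$ has all entries at least $a/2$. The gradient of (4), restricted to $S$, is $O(\delta_1)$ at $b^*$. Thus $\hat b^S=b^*+O(\delta_1)$ by (8). Theorem 1 gives
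$$2\sqrt q\,\|\hat\vartheta_j^S\|\ge a/2-C\delta_1\qquad(j\in S),$$
$$\|v_k(\hat\vartheta^S)\|^2-\lambda^2\le-(1-H_k)\nu+C\delta_1\qquad(k\notin S).$$
The constants in the theorem can be chosen to make $\delta_1/a$ arbitrarily small. The first bound is then positive and the second negative. ∎

### Proof of Theorem 3

Put $\chi=\min\{q,A^2/q+R\}$ and $J=\{2,3,4\}$. Under either alternative, $a\le q$. Suppose that some tuning pair admits a minimizer $\hat\vartheta$ with support $S$. We derive a contradiction on events that do not depend on this pair.

*Step 1: the penalty is close to the noise level.* Let $D=\|\hat\vartheta-\vartheta^0\|$ and define
$$c_\rho=\frac{\rho}{1+\rho^2},\qquad d_\rho=\frac{1-\rho^2}{1+\rho^2},$$
$$e_1=h_1-\rho h_2,\qquad e_5=h_5-\rho h_4,\qquad e_3=h_3-c_\rho(h_2+h_4).$$
Eventually $|\rho|^{p-5}\le q^{-1/2}$. Equation (9) therefore gives the following identities, each up to a remainder $O(1+D/\sqrt q)$:
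$$\begin{aligned}v_1&=\rho v_2+e_1,& v_3&=c_\rho(v_2+v_4)+e_3+d_\rho(\vartheta_3^0-\hat\vartheta_3),\\ v_5&=\rho v_4+e_5,& v_p&=h_p+\vartheta_p^0-\hat\vartheta_p.\end{aligned} \tag{14}$$
Taking the inner product of the last identity with $u_p$ gives
$$\lambda+\|\hat\vartheta_p\|\le\|h_p+\vartheta_p^0\|+C(1+D/\sqrt q). \tag{15}$$
Let $D_1=\sqrt q+D/\sqrt q$. Then $\lambda$ and $\|v_p\|$ are $O(D_1)$. Since blocks 1 and 5 are zero, $\|v_2\|$ and $\|v_4\|$ are also $O(D_1)$. Taking the inner product of the identity for $v_3$ with $u_3$ bounds $\|\hat\vartheta_3\|$, and hence $\|v_3\|$, by $CD_1$.

Inverting $\Sigma_{SS}$ in (9) now gives $D\le CD_1$, so $D\le C\sqrt q$. All remainders in (14) are therefore $O(1)$. Lemma 2, (10) and (15) yield
$$(2-o(1))\sqrt{qL}\le\nu\le a+o(\sqrt{qL}).$$
This contradicts the first alternative. Under the second, we may now assume
$$\sqrt{qL}\le a\le c\chi,\qquad 0\le\nu\le2a. \tag{16}$$

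*Step 2: the inactive neighbors restrict the strong scores.* We claim that $|e_1^\top v_2|\le C\sqrt{qL}$, whatever the tuning pair. Consider (3) on $J$, with $G_{jl}$ replaced by $\Sigma_{jl}I$ and $z_j$ by $h_j+\sum_{l\in J}\Sigma_{jl}\vartheta_l^0$. Denote its minimizer and scores by $\vartheta^\circ$ and $v^\circ$. Equations (8) and (9) give $\|v_2-v_2^\circ\|\le C$.

The family of vectors $v_2^\circ$, indexed by $0<\lambda\le q$ and $\lambda_2\ge0$, depends on the data only through $h_J$. It can be covered by $n^C$ balls of radius $C$. Indeed, rounding $\lambda$ up to an integer moves $\vartheta^\circ$ by $O(1)$, by (8). For fixed $\lambda$, the minimum value $V(\lambda_2)$ is nondecreasing and lies in $[-Cn^2,0]$. Strong convexity gives, for $\lambda_2<\lambda_2'$,
$$\|\vartheta^\circ(\lambda_2')-\vartheta^\circ(\lambda_2)\|^2\le C\{V(\lambda_2')-V(\lambda_2)\}.$$
Grouping the values of $\lambda_2$ by the integer part of $V$ produces the cover.

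Given the times and errors, $e_1$ is $N\{0,(1-\rho^2)B\}$ and independent of $h_J$. A union bound over the centers gives, throughout the family,
$$|e_1^\top v_2^\circ|\le C\sqrt L\,(\|v_2^\circ\|+1)+C\|e_1\|.$$
Since $\|v_2\|\le C\sqrt q$, the claim follows.

By (14), $\lambda^2\ge\|v_1\|^2=\rho^2\|v_2\|^2+(1-\rho^2)q+O(\sqrt{qL})$. The same argument applies to blocks 5 and 4. Using (7) and (16),
$$2\lambda u_j^\top\psi_j+\|\psi_j\|^2=\|v_j\|^2-\lambda^2\le Ca\qquad(j=2,4). \tag{17}$$

*Step 3: the roughness terms are small.* We show that
$$\|\psi_j\|\le C\sqrt{a\chi/q}\qquad(j=2,4). \tag{18}$$
Equation (17) gives $\|\psi_j\|\le C\sqrt a$. This proves (18) when $A\ge c_3q$, for any fixed $c_3>0$, because $\chi$ then has order $q$.

Suppose that $A<c_3q$. Applying (8) at zero gives
$$\|\hat\vartheta\|\le C\max_{j\in S}(\|z_j\|-\lambda)_+\le C\sqrt A.$$
Hence $\lambda u_j=h_j+O(\sqrt A)$ for $j=2,4$. By (10) and Assumption 2, $h_j^\top\Omega h_j\ge q/(2K)$. For small $c_3$, it follows that $u_j^\top\Omega u_j$ is bounded below by a positive constant. Since $\psi_j$ is a nonnegative multiple of $\Omega u_j$, equation (17) gives
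$$\|\psi_j\|\le\frac{u_j^\top\psi_j}{u_j^\top\Omega u_j}\le\frac{Ca}{\sqrt q}.$$
This proves (18), as $a\le\chi$.

*Step 4: an exactly solvable comparison problem.* Project $h_2,h_3,h_4$ onto the orthogonal complement of $\vartheta_2^0,\vartheta_3^0,\vartheta_4^0$. This moves them by $O(\sqrt L)$. By (10) and (16), the projected vectors have Gram matrix $\Gamma=\lambda^2\Sigma_{JJ}+O(a)$. Recombine them using the matrix $(\lambda^2\Sigma_{JJ})^{1/2}\Gamma^{-1/2}=I+O(a/q)$. The resulting vectors $\bar h_j$ are orthogonal to the three signals, have Gram matrix exactly $\lambda^2\Sigma_{JJ}$, and satisfy $\|\bar h_j-h_j\|\le Ca/\sqrt q$.

Consider the criterion on $J$ with Gram matrix $\Sigma_{JJ}\otimes I$, data $\bar z_j=\bar h_j+\sum_{l\in J}\Sigma_{jl}\vartheta_l^0$, and penalty
$$\lambda\sum_{j\in J}\|\vartheta_j\|+\lambda_2\vartheta_3^\top\Omega\vartheta_3.$$
Put $r_\pm=1\pm\rho^2$. For $\pi>0$, define
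$$\bar v_\pm=\frac{\bar z_2\pm\bar z_4}{\sqrt2\,(1+\pi r_\pm)},\qquad \bar v_2=\frac{\bar v_++\bar v_-}{\sqrt2},\qquad \bar v_4=\frac{\bar v_+-\bar v_-}{\sqrt2}.$$
The vectors $\bar v_2$ and $\bar v_4$ are the scores at $\bar\vartheta=(\pi\bar v_2,0,\pi\bar v_4)$. Moreover, $\bar v_+\perp\bar v_-$ and
$$\|\bar v_\pm\|^2=\frac{\lambda^2r_\pm+r_\pm^2(A\mp R)}{(1+\pi r_\pm)^2}.$$
The sum of these squared norms exceeds $2\lambda^2$ at $\pi=0$ and decreases to zero. Choose $\pi$ so that it equals $2\lambda^2$. Then $\|\bar v_2\|=\|\bar v_4\|=\lambda$.

Set $\Delta_\pm=\|\bar v_\pm\|^2-\lambda^2r_\pm$. We have $\Delta_-=-\Delta_+$ and
$$(r_\pm^{-1}+\pi)^2\Delta_\pm=A\mp R-2\lambda^2\pi-\lambda^2\pi^2r_\pm. \tag{19}$$
Subtracting the two equations gives
$$\Delta_+=-\frac{2(R+\rho^2\lambda^2\pi^2)}{(r_+^{-1}+\pi)^2+(r_-^{-1}+\pi)^2}<0. \tag{20}$$
If $\pi>1$, then $-\Delta_+\gtrsim q$. If $\pi\le1$, the negativity in (19) gives $A/2\le A-R\le4\lambda^2\pi$. Equation (20) then gives $-\Delta_+\gtrsim R+A^2/q$. In both cases $-\Delta_+\gtrsim\chi$.

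The score of the middle block is
$$\bar v_3=c_\rho(\bar v_2+\bar v_4)+\{\bar h_3-c_\rho(\bar h_2+\bar h_4)\}+d_\rho\vartheta_3^0.$$
Its three terms are orthogonal, and the second has squared norm $d_\rho\lambda^2$. Since $2c_\rho^2r_++d_\rho=1$,
$$\|\bar v_3\|^2=\lambda^2+2c_\rho^2\Delta_++d_\rho^2a.$$
When $a/\chi$ is small, this gives $\|\bar v_3\|\le\lambda-c_4\chi/\sqrt q$ for a constant $c_4>0$. In particular, $\bar\vartheta$ minimizes the comparison criterion.

By (7), (9) and (18), $\hat\vartheta_J$ satisfies the optimality conditions of that criterion up to $C\sqrt{a\chi/q}$. Equation (8) bounds $\|\hat\vartheta_J-\bar\vartheta\|$ by the same order. Hence
$$\|v_3\|\le\lambda-c_4\chi/\sqrt q+C\sqrt{a\chi/q}.$$
This is less than $\lambda$ when the constant $c$ in the theorem is small. Block 3 cannot then be nonzero, which is a contradiction. ∎

### Proof of Corollary 1

We first verify (I) and (H) for every support. The fact that autoregressive designs satisfy (I) is due to Zhao and Yu (2006).

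For $k\notin S$, let $x$ and $y$ be its absolute correlations with the nearest active indices on the left and right, with value zero if there is none. By the Markov property, only these indices enter its regression on $S$. The absolute coefficients are $x(1-y^2)/(1-x^2y^2)$ and $y(1-x^2)/(1-x^2y^2)$. Their sum is
$$\frac{x+y}{1+xy}\le\frac{2|\rho|}{1+\rho^2}<1. \tag{21}$$
The matrix $\Phi$ is autoregressive with parameter $\rho^2$, so the same calculation proves (H).

If $a\ge Ca_*(q)$, one of the two parts of Theorem 2 applies. Uniformity follows because that theorem covers every sequence of signals in the class. If $a\le ca_*(q)$, one alternative of Theorem 3 holds with $R$ replaced by $R/2$. The four rows of the table follow, in order, from Theorem 2(a), the second alternative of Theorem 3, Theorem 2(b), and the first alternative of Theorem 3. ∎

### Proof of Theorem 4

The hypotheses give $A=o(q)$ and $\delta=o(\sqrt{qL})$. The remainder in (13) is therefore $o(\sqrt{qL})$. By (10), $T_j=(\Phi\kappa)_j+o(\sqrt{qL})$ on any prescribed bounded set of indices, with high probability.

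(a) Choose $\eta'\le\eta/(2K\sqrt s)$. Every entry of $b^*=\kappa_S-\nu w$ is then at least $\eta\sqrt{qL}/2$. As in Theorem 2(b), $\hat b^S=b^*+o(\sqrt{qL})$. By (5), all active blocks are nonzero. By (6) and (13), uniformly outside $S$,
$$\|v_k(\hat\vartheta^S)\|^2-q=\nu H_k+\|h_k\|^2-q+o(\sqrt{qL}).$$
At most $K^2sL$ indices have $\|\Sigma_{kS}\|^2>1/L$. For these, (10) and (H) bound the right side by $(1-\eta)\nu+o(\sqrt{qL})$. For the others, $|H_k|\le C/L$, and Lemma 2 bounds it by $(2+o(1))\sqrt{qL}$. Both bounds are less than $\nu$.

(b) Suppose that a minimizer has support $S$. Applying (8) at zero gives $\|\hat\vartheta\|\le C\sqrt q$, so Lemma 2 yields $\nu\ge(2-o(1))\sqrt{qL}$. Since $\hat\vartheta\ne0$, we also have $\nu\le CA$.

Theorem 1 gives $\|\hat\vartheta_j\|\le CA/\sqrt q$. By (7), $\|v_j\|^2=\lambda^2+O(\lambda_2A)$ on $S$. Equation (6) therefore implies
$$\Phi_{SS}(\kappa-\hat b^S)_S=\nu\mathbf 1+o(\sqrt{qL}),\qquad\text{so}\qquad \hat b_j^S=\kappa_j-\nu w_j+o(\sqrt{qL}).$$
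If $\kappa_j\le(2w_j-\eta)\sqrt{qL}$, then $w_j>0$ and the last expression is negative. This contradicts $\hat b^S\ge0$. If $H_k\ge1+\eta$ for some inactive $k$, then (6) gives
$$\|v_k\|^2-\lambda^2=(H_k-1)\nu+o(\sqrt{qL})>0.$$
This contradicts optimality. ∎

### Proof of Corollary 2

For $j\in S$, let $x,y$ be its squared correlations with the adjacent active indices, again zero if there is none. Under the covariance $\Phi$, the residual variance of coordinate $j$ given the rest of $S$ is $(1-x^2)(1-y^2)/(1-x^2y^2)$. Block inversion and the calculation in (21) give
$$w_j=\frac{1-xy}{(1+x)(1+y)}\in(0,1].$$
Theorem 4(a) now proves the first claim.

For the second, set $\beta_0=0$ and $\mu=0$. Draw one active index $k$ uniformly, and draw $\vartheta_k^0\sim N(0,a'I/q)$ with $a'=(2-\eta/2)\sqrt{qL}$. This signal belongs to $\mathcal F(a,A,R)$ with high probability.

Given a design satisfying Lemma 1, let $P_k=N\{0,I+a'Z_kZ_k^\top/(nq)\}$ be the law of $y/\sigma$, and let $P_0=N(0,I)$. Under $P_k$,
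$$\log\frac{dP_k}{dP_0}=\frac12\sum_{i=1}^q\{\alpha_i\xi_i^2-\log(1+\alpha_i)\},\qquad \alpha_i=(1+o(1))a'/q,$$
with independent standard normal $\xi_i$. The mean is at most $(1+o(1))(1-\eta/4)^2L$, and the variance is $O(L)$. The likelihood ratio thus exceeds $p^{1-\eta/4}$ with probability $o(1)$, uniformly in $k$. For any selector $\hat S$,
$$\frac1p\sum_kP_k(\hat S=\{k\})\le o(1)+p^{-\eta/4}\sum_kP_0(\hat S=\{k\})=o(1).\qquad∎$$

### Proof of Proposition 1

Here $w=(0.8,0.8,1)^\top$, so $H_3=0.324$ and $H_k=0$ for the other inactive indices. Also $\Sigma_{SS}^{-1}\Sigma_{S3}=(0.9,-0.9,0)^\top$. The corresponding residual variance is $0.19$, so $\Sigma$ satisfies Assumption 1.

Let $\lambda_2=0$ and $a+q=o(A)$, and suppose that a minimizer has support $S$. By (8), $\|\hat\vartheta-\vartheta^0\|\le C(\lambda+\sqrt q)$. The remainder in (9) is thus $O(1+\lambda/\sqrt q)$. Since block 5 is zero, $\lambda\ge\sqrt q/2$. Since block 4 is nonzero, the argument for (15) gives $\lambda\le C(\sqrt q+\sqrt a)=o(\sqrt A)$.

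It follows that $u_j=\vartheta_j^0/\sqrt A+o(1)$ for $j=1,2$, and
$$v_3=0.9\lambda(u_1-u_2)+h_3-0.9(h_1-h_2)+o(\lambda).$$
By (10), the inner product of $v_3$ with the fixed unit vector $(\vartheta_1^0-\vartheta_2^0)/\sqrt{2A}$ is $(0.9\sqrt2+o(1))\lambda$. This exceeds $\lambda$, which contradicts $\hat\vartheta_3=0$. ∎
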